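# The Sign of the Homogeneity Error: Coarsening and Equalization of Neurons under Gradient Descent with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softplus, GELU and SiLU are usually analysed as perturbations of ReLU, with the residual in Euler's equation bounded by a constant. The residual of a block depends on its weights, however, and we ask what training does to it. We consider residual networks of any depth whose activation is within $O(\epsilon)$ of ReLU. Near a nondegenerate ReLU minimizer, gradient descent (GD) with weight decay has an additional stage, $1/\epsilon$ times slower than weight decay itself. In this stage it follows the gradient flow of the signed residual, which we solve in closed form. For softplus, the largest of a group of parallel neurons absorbs the others, and the homogeneity error falls to a level independent of the width. For GELU and SiLU, parallel neurons become equal and the error grows. At width $m$, all their global minimizers have error $\Omega(\min\{1,\epsilon\sqrt m\})$. Finally, we give an example in which the slow stage alone takes the population error from a constant to zero.

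## 1 Introduction

Much of the theory of weight decay rests on homogeneity. For two-layer ReLU networks, the penalty is equivalent to an $\ell^1$ penalty on neurons (Bach, 2017; Pilanci and Ergen, 2020). For homogeneous networks, delayed generalization can be traced to slow minimization of the weight norm (Lyu et al., 2024). That motion is a gradient flow along the minimizers of the empirical loss (Boursier et al., 2025), and Kim (2026) computes its effect on the network function. For two-layer ReLU networks, Xu et al. (2026) describe three stages of training, ending with condensation into groups of parallel neurons. The ReLU objective is indifferent to how a group then divides its weight.

Smooth activations are brought into this picture by bounding their distance from homogeneity. Cai et al. (2025) do so to study margin maximization. Wang, Kevrekidis and Belkin (2026) call a block approximately homogeneous if its residual in Euler's equation is at most $\epsilon_{\rm ah}$, and this constant sets a floor in their bound on prediction variation. Both works estimate the absolute value of the residual, so softplus, GELU and SiLU are interchangeable in them.

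Yet the residual is a function of the weights. If the activation is within $\epsilon$ of ReLU, the residual of a block of $m$ neurons ranges from order $\epsilon$ to order $\epsilon\sqrt m$ among networks that the ReLU objective cannot tell apart. Hence we first ask:

> *Does gradient descent with weight decay make a network more homogeneous, or less?*

One also expects a sufficiently sharp activation to learn what ReLU learns. If training can amplify the residual, or can be steered by it, this expectation needs to be examined:

> *Can a vanishing homogeneity error in the activation change the learned function by a nonvanishing amount?*

The answers depend on the sign of the residual. It is positive for convex activations such as softplus and negative for gated ones such as GELU and SiLU. Our results concern neurons whose hyperplanes pass through training points in a nondegenerate way.

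- For the optimization dynamics, we assign to each neuron a *tension*, its signed contribution to the objective at order $\epsilon$.
  - At the stable points that GD reaches from almost every initialization, a softplus neuron has no parallel copy as $\epsilon\to0$, while the copies of a GELU or SiLU neuron are equal (Theorem 1).
  - Near a ReLU minimizer, GD follows the gradient flow of the total tension (Theorem 2). This flow lowers the homogeneity error for softplus and raises it for GELU and SiLU (Corollary 1). From evenly spaced amplitudes, the number of softplus neurons decays like $t^{-2}$ (Corollary 2).
- For the learned function, we identify two ways in which the error becomes macroscopic.
  - Global minimizers with a gated activation fill their blocks with copies (Theorem 3). Their homogeneity error and their gain over ReLU are bounded away from zero once $m\gtrsim\epsilon^{-2}$, and this threshold is sharp (Theorem 4).
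  - At width four, the slow stage can produce delayed generalization by itself (Proposition 2).

To our knowledge, neither this stage of training nor its dependence on the sign has been described before. The closest identity we know is Proposition 3.5 of *Beyond Homogeneity* (2026), which uses the Euler residual to express the drift between the inner and outer weights of one neuron. Lemma 1 is a counterpart for pairs of neurons. We borrow the antisymmetric perturbation of duplicate neurons from Fukumizu and Amari (2000) and the use of dissipation bounds for compactness from Sandier and Serfaty (2004). Theorem 3 is a selection principle in the sense of Attouch (1996).

**Notations.** Norms are Euclidean and $z_+=\max\{z,0\}$. Samples are indexed by $i$, neurons by $j,l$, and iterations by $n$. The data, the depth and $\lambda>0$ are fixed. Limits are taken as $\epsilon\to0$ at fixed widths, except in Theorem 4. Constants $C$ do not depend on $\epsilon$.

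## 2 Optimization Theory

This section introduces the activations (Section 2.1) and the tension (Section 2.2). We then describe where training ends (Section 2.3) and how its last stage proceeds (Section 2.4).

Following Wang et al. (2026), consider
$$u_0=x\in\mathbb R^d,\qquad u_{\ell+1}=u_\ell+\varphi_\ell(u_\ell),\qquad \varphi_\ell(u)=\sum_{j\in\text{block }\ell}a_j\,\sigma_\epsilon(w_j\cdot u).$$
The output $f(\theta;x)$ is either a trained linear map of $u_L$ or one more block $\varphi_L(u_L)$. The second choice with $L=0$ is a two-layer network. Neuron $j$ is $\theta_j=(a_j,w_j)$. All weights are trained by
$$\theta^{n+1}=\theta^n-\eta\nabla F_\epsilon(\theta^n),\qquad F_\epsilon(\theta)=\frac1{2N}\sum_{i=1}^N\|f(\theta;x_i)-y_i\|^2+\frac\lambda2\|\theta\|^2 .$$

### 2.1 Activations and the homogeneity error

We take $\sigma_\epsilon(z)=\epsilon\sigma(z/\epsilon)$ and $\sigma_0(z)=z_+$. Up to a rescaling of the objective, this is the same as using $\sigma$ itself on the data $(x_i/\epsilon,y_i/\epsilon)$ with weight decay $\lambda/\epsilon^2$.

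**Assumption 1 (Activation).** The function $\sigma$ is real-analytic and $\{\sigma''>0\}$ is an interval. The difference $\beta(z)=\sigma(z)-z_+$ satisfies $|\beta|+|z\beta'|+|z^2\beta''|\to0$ as $|z|\to\infty$. Moreover, $\sigma$ is either *convex* or *gated*, the latter meaning $\sigma(z)=zG(z)$ with $G'>0$.

This assumption is in force throughout. Softplus is convex. GELU and SiLU are gated, with $\sigma''/G'$ equal to $2-z^2$ and $2-z\tanh(z/2)$, respectively.

The Euler residual
$$R(z)=\sigma(z)-z\sigma'(z)$$
vanishes at infinity. For convex $\sigma$ we have $R'=-z\sigma''$, so $R>0$. For gated $\sigma$ we have $R=-z^2G'<0$ when $z\ne0$.

To the left of $\{\sigma''>0\}$ we have $\sigma'\le0$, and to its right $\sigma'\ge1$. So each $p\in(0,1)$ determines a unique $\zeta(p)$ with $\sigma'(\zeta(p))=p$. The map $\zeta$ is continuous and $\sigma''(\zeta(p))>0$.

We measure the homogeneity error at the current weights, over all inputs:
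$$\epsilon_{\rm ah}(\theta)=\max_\ell\sup_{u}\|\varphi_\ell(u)-\nabla\varphi_\ell(u)u\|=\epsilon\max_\ell\sup_u\Big\|\sum_{j\in\text{block }\ell}a_jR(w_j\cdot u/\epsilon)\Big\|.\tag{1}$$

On bounded sets, $|F_\epsilon-F_0|\le C\epsilon$, $\|\nabla F_\epsilon\|\le C$ and $\|\nabla^2F_\epsilon\|\le C/\epsilon$. We initialize in a fixed bounded set and take $\eta\le\eta_0\epsilon$ with $\eta_0$ small. The iterates then stay bounded and satisfy
$$F_\epsilon(\theta^{n+1})\le F_\epsilon(\theta^n)-\tfrac\eta2\|\nabla F_\epsilon(\theta^n)\|^2.\tag{2}$$

### 2.2 Contacts and tension

Within a block, write $u_i$ for its input on sample $i$, and let $z_{ji}=w_j\cdot u_i$. Let $\Phi(\theta,p,h)$ be the objective obtained when neuron $j$ uses the activation $z\mapsto p_{ji}z+h_{ji}$ on sample $i$. It is a polynomial.

An array $p$ is an array of *slopes* for the ReLU network $\theta$ if $p_{ji}=1$ when $z_{ji}>0$ and $p_{ji}=0$ when $z_{ji}<0$. The pair $(\theta,p)$ is *stationary* if $\nabla_\theta\Phi(\theta,p,0)=0$. Let $q_i$ be the gradient of $\Phi$ with respect to the block's output on sample $i$, and put
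$$\nu_{ji}=\langle q_i,a_j\rangle=\partial\Phi/\partial h_{ji}.$$
Stationarity in $w_j$ reads
$$\lambda w_j+\sum_i\nu_{ji}p_{ji}u_i=0.\tag{3}$$

**Definition 1 (Regularity and tension).** Let $(\theta,p)$ be stationary. The *contacts* of a nonzero neuron $j$ are $I_j=\{i:z_{ji}=0\}$. The neuron is *regular* if the vectors $u_i$, $i\in I_j$, are linearly independent, and $\nu_{ji}\neq0$ and $0<p_{ji}<1$ for $i\in I_j$. Its *tension* is
$$\kappa_j=\sum_{i\in I_j}\nu_{ji}\,R(\zeta(p_{ji})).$$
The network is *regular* if all its nonzero neurons are, and then $S(\theta)=\sum_j\kappa_j$.

These are the linear independence and strict complementarity conditions of constrained optimization. In a regular network, (3) determines the slopes of the nonzero neurons uniquely, by induction from the last block. At a regular local minimizer of $F_0$, we have $\nu_{ji}>0$ at every contact (Lemma 3). There the tension has the sign of $R$.

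Two neurons of a block are *copies* if one is a positive multiple of the other. By (3), the copies of a regular neuron share its slopes, so their tensions are proportional to their norms.

A *splitting* of a network replaces each neuron $\theta_k$ by copies $c_j\theta_k$ with $\sum_jc_j^2=1$, and may add zero neurons. It preserves the ReLU function, the norm, the vectors $u_i,q_i$, and regularity. It does not preserve $S$, and the following lemma shows that GD detects the difference.

**Lemma 1 (Exchange between copies).** Suppose $\theta^\epsilon\to\theta$, $\nabla F_\epsilon(\theta^\epsilon)\to0$ and $\sigma_\epsilon'(z^\epsilon_{ji})\to p_{ji}$. Then $(\theta,p)$ is stationary, and:

1. At every contact of a regular neuron, $z_{ji}^\epsilon/\epsilon\to\zeta(p_{ji})$.
2. For regular copies $j,l$,
$$\epsilon^{-1}\big(\langle\nabla_{\theta_j}F_\epsilon,\theta_l^\epsilon\rangle-\langle\nabla_{\theta_l}F_\epsilon,\theta_j^\epsilon\rangle\big)\to\kappa_l-\kappa_j .$$
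3. If $\theta$ is regular, then, with the same $C$ for all splittings of $\theta$,
$$C^{-1}|S(\theta)|-o(1)\le\epsilon_{\rm ah}(\theta^\epsilon)/\epsilon\le C\sum_j\|a_j\|+o(1).$$

If $\theta$ is regular, convergence of the slopes need not be assumed.

### 2.3 Stable points of the regularized objective

Call $\theta^\epsilon$ *stable* if $\nabla F_\epsilon=0$ and $\nabla^2F_\epsilon\succeq0$ there. GD converges to a stable point from almost every initialization, by two published facts:

- Bounded GD iterates of an analytic function that satisfy (2) converge (Absil et al., 2005).
- If $\eta\sup\|\nabla^2F\|<1$, only a null set of initializations converge to critical points with a negative Hessian eigenvalue (Lee et al., 2019).

The second fact applies after cutting off $F_\epsilon$ outside a ball that contains the iterates. The limits and their slopes are bounded uniformly in $\epsilon$, so they converge along subsequences.

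**Theorem 1 (End of training).** Let $\theta^\epsilon\to\theta$ be stable points whose slopes converge to $p$. Let $j$ be a regular neuron of $(\theta,p)$ with at least one contact.

1. If $\sigma$ is convex, no other neuron is a copy of $j$.
2. If $\sigma$ is gated and some contact slope of $j$ differs from $\sigma'(0)$, all copies of $j$ are equal.

Nothing is assumed about the other neurons, and $\theta$ need not minimize $F_0$. The sparsifying effect of weight decay is usually attributed to homogeneity (Parhi and Nowak, 2023). In the sense of Theorem 1, softplus sparsifies more than ReLU, since ReLU accepts every splitting.

### 2.4 Slow dynamics near a ReLU minimizer

To follow the trajectory, we require that splitting be the only degeneracy of the ReLU minimizer.

**Assumption 2 (Nondegenerate minimizer).** The ReLU network $\theta^*$ is regular. Its neurons $\theta_k^*$, called *features*, are nonzero, and no two are copies. Let $\mathcal C$ be the compact set of its splittings at the given widths, and let $F_*=F_0(\theta^*)$. In some neighbourhood of $\mathcal C$, we have $F_0>F_*$ off $\mathcal C$.

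Write $\kappa_k^*$ for the tension of feature $k$, and let $\gamma_k=\kappa_k^*/\|\theta_k^*\|^2$.

**Theorem 2 (Slow stage).** Under Assumption 2, start GD at $\theta^0\in\mathcal C$, where feature $k$ has $m_k$ copies with amplitudes $c^0\in(0,1]^{m_k}$. Then the iterate $\theta^{\lfloor t/(\eta\epsilon)\rfloor}$ converges to a splitting of $\theta^*$, locally uniformly in $t\ge0$. The amplitudes of feature $k$ in the limit are
$$c(t)=\frac{(c^0-b(t)\mathbf 1)_+}{\|(c^0-b(t)\mathbf 1)_+\|},\qquad \dot b=\gamma_k\|(c^0-b\mathbf 1)_+\|,\quad b(0)=0.\tag{4}$$
If $\theta^0$ has no zero neuron, the same holds for initializations that tend to $\theta^0$ at any rate.

By the last sentence, any prescribed accuracy in (4) is attained from an open set of initializations that does not shrink with $\epsilon$. Differentiating (4) shows that each positive amplitude obeys
$$\dot c_j=\gamma_k\Big(c_j\sum_lc_l-1\Big).\tag{5}$$
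This is the gradient flow of $S$ on $\mathcal C$.

For $\gamma_k>0$, the threshold $b$ increases to $\max_jc_j^0$, and the copies vanish in order of size. Large copies grow at the expense of small ones, as droplets do under surface tension in Ostwald ripening. Indeed, (5) has the form of the ripening model of Carr and Penrose (1998), with a different conserved moment. For $\gamma_k<0$, we have $b\to-\infty$, and all amplitudes tend to $m_k^{-1/2}$. This answers the first question.

**Corollary 1 (Dynamics of the homogeneity error).** In Theorem 2, suppose every feature has nonzero tension, and let $H(t)$ be the sum of all amplitudes. For small $\epsilon$, on any bounded time interval and outside a set of times of measure $O(\epsilon)$,
$$C^{-1}\epsilon H(t)\le\epsilon_{\rm ah}\le C\epsilon H(t),$$
with $C$ independent of the widths.

1. For convex $\sigma$, $H$ is nonincreasing. If each feature has a unique largest copy, $H$ reaches the number of features in finite time.
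2. For gated $\sigma$, $H$ is nondecreasing and tends to $\sum_k\sqrt{m_k}$, its largest possible value for these numbers of copies.

**Corollary 2 (Coarsening law).** If $\gamma_k>0$ and $c^0$ is proportional to $(1,\dots,m_k)$, the number of surviving copies at time $t$ is within one of
$$\big(m_k^{-1/2}+\gamma_kt/\sqrt{12}\big)^{-2}.$$

Thus about $12/(\gamma_kt)^2$ copies remain, however many there were initially. The next proposition verifies our hypotheses on an open set of data sets of every size, and for a residual block.

**Proposition 1.** Consider either of the following problems with scalar output.

1. The network has two layers. The labels are $+1$ on a set $P$ and $-1$ on its complement $Q$, and $(N\lambda)^2<\min\{|P|,|Q|\}$. The Gram matrix $K$ of the inputs has $|K_{ii}-1|\le\delta$ and off-diagonal entries in $[\delta/2,\delta]$, with $\delta>0$ small.
2. The network has one residual block and a linear output. The data are $x_{1,2}=(\cos\phi,\pm\sin\phi)$ with $\phi=\pi/8$, and $y_{1,2}=\pm1$. The weight decay is small.

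At every width $m\ge2$, the global minimizers of $F_0$ are the splittings of finitely many fixed regular networks. All their features have nonzero tension for softplus, GELU and SiLU.

## 3 Generalization Theory

We now turn to the second question. The homogeneity error can reach the predictions through the width (Section 3.1) or through the training time (Section 3.2).

### 3.1 Homogeneity error at global minimizers

With a gated activation, the flow (4) keeps the number of copies of each feature. Global minimization selects these numbers as well.

**Theorem 3 (Selection).** Suppose all global minimizers of $F_0$ are regular. Then every limit point $\theta$ of global minimizers of $F_\epsilon$ minimizes $S$ among them.

In particular, let $\sigma$ be gated, and merge the copies in $\theta$ into features with tensions $\kappa_k^*$. A block of width $m$ in which some $\kappa_k^*\neq0$ has no zero neuron. Its numbers of copies maximize $\sum_k|\kappa_k^*|\sqrt{m_k}$ subject to $m_k\ge1$ and $\sum_km_k=m$.

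For fixed features and large $m$, the Cauchy–Schwarz inequality makes $m_k$ asymptotically proportional to $(\kappa_k^*)^2$. The resulting gain grows like $\epsilon\sqrt m$ until it is of order one, as the next theorem shows.

**Theorem 4 (Amplification by width).** Let $\sigma$ be gated and let all blocks have width $m$. Suppose a regular network $\theta^*$ of width $m_0$, with $S(\theta^*)<0$, attains $\min F_0$ at every width $m\ge m_0$. Put $\Delta=\min\{1,\epsilon\sqrt m\}$. There are $C$ and $\epsilon_1$ such that, for all $m\ge m_0$ and $\epsilon\le\epsilon_1$:

1. $C^{-1}\Delta\le\min F_0-\min F_\epsilon\le C\Delta$.
2. Every global minimizer of $F_\epsilon$ satisfies $C^{-1}\Delta\le\epsilon_{\rm ah}\le C\epsilon\sqrt m$.
3. For some $s\in(0,1)$, depending on $\epsilon$ and $m$, any global minimizers of $F_\epsilon$ and $F_0$ for the labels $sy_i$ differ by at least $C^{-1}\Delta$ at a training input.

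The upper bound in part 2 is the worst case over a ball of parameters. For GELU and SiLU, weight decay therefore selects the worst case as long as $m\le\epsilon^{-2}$. Their minimizers become homogeneous if and only if $m\epsilon^2\to0$.

### 3.2 Delayed generalization

Splitting does not change a ReLU function. When ReLU minimizers with different functions are tied, however, the same flow moves between them.

Consider a two-layer network of width four on $\mathbb R^3$. Give the four inputs $(\pm1,0,\frac18)$ and $(0,\pm1,\frac18)$ the label $1+5\lambda/\sqrt2$, and give $(0,0,1)$ the label $-5\lambda/2$. These labels are within $O(\lambda)$ of the target $g(x)=|x^{(1)}+x^{(2)}|$.

For $c_1^2+c_2^2=1$, the four neurons
$$2^{1/4}c_1\big(1,\pm(1,1,0)/\sqrt2\big),\qquad 2^{1/4}c_2\big(1,\pm(1,-1,0)/\sqrt2\big)$$
represent the ReLU function
$$f_c(x)=c_1^2\,|x^{(1)}+x^{(2)}|+c_2^2\,|x^{(1)}-x^{(2)}|.$$

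**Proposition 2.** Each of these networks minimizes $F_0$. Start GD at one with $c_1^0>c_2^0>0$. For softplus, GELU and SiLU, the function at iteration $\lfloor t/(\eta\epsilon)\rfloor$ converges locally uniformly to $f_{c(t)}$, with $c(t)$ as in (4).

1. For softplus, $f_{c(t)}=g$ after a finite time.
2. For GELU and SiLU, $f_{c(t)}\to\max\{|x^{(1)}|,|x^{(2)}|\}$.

The limiting empirical loss is constant in $t$ and of order $\lambda^2$. For test inputs uniform on a ball, the limiting population error is a positive multiple of $c_2(t)^4$. The softplus network thus generalizes after $\Theta(1/(\eta\epsilon))$ iterations, while the error of the gated networks increases. Here the homogeneity error causes the improvement, and making it smaller lengthens the delay.

## 4 Discussions

A bound on the size of the Euler residual does not determine its effect. Activations arbitrarily close to ReLU, and to each other, drive the same network in opposite directions according to the sign of that residual.

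The analysis has three limitations. We verified regularity in Propositions 1 and 2, but have not proved that it is generic. Neurons without contacts have zero tension, and their still slower motion is not described. Finally, Proposition 2 relies on an exact tie between ReLU minimizers, whereas Theorem 4 holds on open sets of data. It would be natural to study the dynamics when the width or the sample size grows as $\epsilon$ decreases.

# Appendix

## A Optimization

The supplementary lemmas used below are proved in Section A.4.

### A.1 Stable points

**Proof of Theorem 1.** Suppose $\theta_l=c\,\theta_j$ with $l\ne j$ and $c>0$. Write $I$ for the common contacts and $p_i$ for the common slopes, and let $\zeta_i=\zeta(p_i)$ for $i\in I$.

We move these two neurons along curves through $\theta^\epsilon$ with parameter $s$. Let $\varphi_i(s)$ be the output of their block on sample $i$. The empirical loss has Hessian $O(1/\epsilon)$ in these outputs. Suppose that, at $s=0$, all $\varphi_i'$ and the second derivative of the penalty are $o(\epsilon)$. Then stability gives
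$$\liminf\ \epsilon^{-1}\sum_i\langle q_i^\epsilon,\varphi_i''\rangle\ge0.\tag{6}$$

**Step 1: $\nu_{jr}>0$ for every $r\in I$.** Choose bounded vectors $v^\epsilon$ with $v^\epsilon\cdot u_i^\epsilon=\mathbf 1_{i=r}$ for $i\in I$. Add $s\epsilon v^\epsilon$ to $w_j^\epsilon$ and $-s\epsilon v^\epsilon/c$ to $w_l^\epsilon$. The second derivative of the penalty is $O(\epsilon^2)$. Dropping superscripts,
$$\varphi_i'=\epsilon(v\cdot u_i)\big(\sigma'(z_{ji}/\epsilon)a_j-\sigma'(z_{li}/\epsilon)a_l/c\big)=o(\epsilon),$$
$$\varphi_i''=\epsilon(v\cdot u_i)^2\big(\sigma''(z_{ji}/\epsilon)a_j+\sigma''(z_{li}/\epsilon)a_l/c^2\big).$$
Only $i=r$ contributes to (6), which becomes $(1+1/c)\sigma''(\zeta_r)\nu_{jr}\ge0$. Since $\nu_{jr}\neq0$, it is positive.

**Step 2: $c=1$.** By Step 1, $\kappa_j>0$ in case 1 and $\kappa_j<0$ in case 2. The gradient vanishes, so Lemma 1 gives $0=\kappa_l-\kappa_j=(c-1)\kappa_j$. This proves part 2.

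**Step 3: equal copies require $\kappa_j\le0$.** Let $\Pi$ be the projection onto the orthogonal complement of $\{u_i^\epsilon:i\in I\}$. Write $w_j^\epsilon=\Pi w_j^\epsilon+\epsilon\xi_j^\epsilon$, and likewise for $l$. By Lemma 1, both $\xi_j^\epsilon$ and $\xi_l^\epsilon$ tend to the vector $\xi\in\operatorname{span}\{u_i:i\in I\}$ with $\xi\cdot u_i=\zeta_i$.

Keep $\xi_j^\epsilon$ and $\xi_l^\epsilon$ fixed. Replace $X=(a_j^\epsilon,\Pi w_j^\epsilon)$ and $Y=(a_l^\epsilon,\Pi w_l^\epsilon)$ by
$$X\cos s+Y\sin s,\qquad Y\cos s-X\sin s.$$
This preserves the penalty and the matrix $a_j(\Pi w_j)^\top+a_l(\Pi w_l)^\top$.

On $I$, the preactivations do not change. Off $I$, we have $\sigma_\epsilon(z)=p_iz+\epsilon\beta(z/\epsilon)$. By Assumption 1, the last term and its first two derivatives in $z$ are $o(\epsilon)$. Hence, up to an error that is $o(\epsilon)$ in $C^2$ near $s=0$,
$$\varphi_i(s)=\text{const}+\epsilon\chi_i\,\big(a_j(s)+a_l(s)\big),\qquad \chi_i=\begin{cases}\sigma(\zeta_i),&i\in I,\\ p_i\,\xi\cdot u_i,&i\notin I.\end{cases}$$

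At $s=0$ we have $(a_j+a_l)'=a_l^\epsilon-a_j^\epsilon\to0$ and $(a_j+a_l)''\to-2a_j$. So (6) gives $\sum_i\nu_{ji}\chi_i\le0$.

Since $w_j\cdot\xi=0$, equation (3) gives $\sum_i\nu_{ji}p_i\,\xi\cdot u_i=0$. Subtracting,
$$0\ge\sum_{i\in I}\nu_{ji}\big(\sigma(\zeta_i)-p_i\zeta_i\big)=\kappa_j.$$
For convex $\sigma$ this contradicts Step 2, which proves part 1. ∎

### A.2 Slow dynamics

**Proof of Theorem 2.** We may assume that $F_\epsilon\le F_*+C\epsilon$ initially. This is immediate for a start at $\theta^0$. In the other case it holds after the initial iterations described in Lemma 4, which do not affect the limit.

**Step 1: compactness.** By (2), $F_0(\theta^n)\le F_*+C\epsilon$ for all $n$. For every small $r$, the difference $F_0-F_*$ is bounded below by a positive constant on the shell $r\le\operatorname{dist}(\cdot,\mathcal C)\le2r$. The steps have length $O(\epsilon)$, so for small $\epsilon$ the iterates cannot cross this shell.

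Therefore $\sup_n\operatorname{dist}(\theta^n,\mathcal C)\to0$ and $F_\epsilon(\theta^n)\ge F_*-C\epsilon$. Summing (2) gives $\sum_n\eta\|\nabla F_\epsilon(\theta^n)\|^2\le C\epsilon$.

Let $\theta^\epsilon(t)$ and $\bar\theta^\epsilon(t)$ be the piecewise linear and piecewise constant interpolations in the time $t=n\eta\epsilon$. Then
$$\dot\theta^\epsilon=-\epsilon^{-1}\nabla F_\epsilon(\bar\theta^\epsilon),\qquad\int_0^\infty\|\dot\theta^\epsilon\|^2dt\le C.\tag{7}$$
Along a subsequence, both interpolations converge locally uniformly to an absolutely continuous path $\theta(t)\in\mathcal C$. We may also assume that $\dot\theta^\epsilon\to\dot\theta$ weakly in $L^2$, and that $\nabla F_\epsilon(\bar\theta^\epsilon(t))\to0$ for almost every $t$.

**Step 2: the limit equation.** Fix a feature $k$. For each neuron $j$ of its block, let $c_j(t)$ be its amplitude if it is a copy of $\theta_k^*$, and zero otherwise. This is a Lipschitz function of $\theta_j$ on the finite union of the feature rays, so $c_j$ is absolutely continuous.

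Consider $\langle\dot\theta_j^\epsilon,\bar\theta_l^\epsilon\rangle-\langle\dot\theta_l^\epsilon,\bar\theta_j^\epsilon\rangle$ on the set of times where $c_j,c_l>0$. Its weak limit is $\|\theta_k^*\|^2(c_l\dot c_j-c_j\dot c_l)$. By (7) and Lemma 1, its limit almost everywhere is $\kappa_k^*(c_j-c_l)$. The two limits agree, so
$$c_l\dot c_j-c_j\dot c_l=\gamma_k(c_j-c_l).$$
Multiply by $c_l$, sum over $l$, and use $\sum_lc_l^2=1$. This gives (5) almost everywhere on $\{c_j>0\}$.

**Step 3: uniqueness.** Let $m$ be the width of the block.

For convex $\sigma$, Lemma 3 gives $\gamma_k\ge0$. Then $\dot c_j\le\gamma_k\sqrt m\,c_j$ almost everywhere, so an amplitude that is zero stays zero. The path therefore solves the smooth equation (5) between finitely many extinction times.

For gated $\sigma$, all $\gamma_k\le0$. Then $\dot c_j\ge0$ when $0<c_j<m^{-1/2}$, so no neuron leaves its feature. Neurons initialized at zero stay exactly zero under GD, because $\sigma(0)=0$. The sets of copies are therefore constant.

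In both cases the path is uniquely determined, and (4) is a solution. Hence the whole family converges to it. ∎

**Proof of Corollary 1.** By (7), the gradient is at most $\sqrt\epsilon$ outside a set of times of measure $O(\epsilon)$, apart from the initial iterations of Lemma 4. Those iterations obey the same bound, since (2) gives $\int\|\nabla F_\epsilon(\bar\theta^\epsilon)\|^2dt\le C\epsilon$ on their time range only up to a constant, so we treat them directly. Their duration in slow time is $O(\epsilon^{2-2\alpha}\log(1/\epsilon))$, and by (2) the times at which the gradient exceeds a fixed $r>0$ have measure $O(\epsilon/r^2)$.

It therefore suffices to find a fixed $r>0$ such that the claimed inequalities hold, for small $\epsilon$, whenever the gradient is at most $r$. All tensions have the same sign, so on $\mathcal C$ both $|S|$ and $\sum_j\|a_j\|$ are comparable to $H\ge1$, with constants independent of the widths. If no such $r$ existed, we would obtain a convergent sequence with vanishing gradients that contradicts part 3 of Lemma 1, after doubling the constants.

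For a feature with $m'$ surviving copies, (5) gives
$$\frac d{dt}\sum_jc_j=\gamma_k\Big(\big(\textstyle\sum_jc_j\big)^2-m'\Big).$$
The bracket is nonpositive, which proves monotonicity. The limits follow from (4). ∎

**Proof of Corollary 2.** Write $c_j^0=j/Z$ and $x=m_k-Zb$. There are $\lceil x\rceil$ survivors, and
$$\dot x=-\gamma_k\Big(\sum_{i\ge0}(x-i)_+^2\Big)^{1/2}.$$
The sum lies between $x^3/3$ and $(x+1)^3/3$. Hence
$$\frac d{dt}(x+1)^{-1/2}\le\frac{\gamma_k}{\sqrt{12}}\le\frac d{dt}x^{-1/2}.$$
Integrating shows that the stated quantity lies in $[x,x+1]$. ∎

### A.3 Examples

We use the standard dual certificate for two-layer ReLU networks (Bach, 2017). For $\mu\in\mathbb R^N$, put $D(w)=\sum_i\mu_i(w\cdot x_i)_+$. Expanding the square gives
$$F_0=\text{const}+\frac1{2N}\sum_i\big(f(x_i)-y_i+N\lambda\mu_i\big)^2+\lambda\sum_j\Big(\frac{a_j^2+\|w_j\|^2}2-a_jD(w_j)\Big).\tag{8}$$
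Suppose $|D(w)|\le\|w\|$ for all $w$, and some network makes both sums vanish. Then the networks that do so are exactly the global minimizers, and they have $q_i=-\lambda\mu_i$.

**Proof of Proposition 1.**

**Case 1.** Let $K'=K_{PP}-K_{PQ}K_{QQ}^{-1}K_{QP}$, and solve
$$(N\lambda I+M_PK')\mu_P=\mathbf 1,\qquad\mu_P^\top K'\mu_P=1.$$
For $K=I$, a solution is $\mu_P=\mathbf 1/\sqrt{|P|}$ and $M_P=\sqrt{|P|}-N\lambda>0$. By the implicit function theorem, it persists with an $O(\delta)$ change. Put
$$\pi=K_{QQ}^{-1}K_{QP}\mu_P,\qquad\omega_P=\sum_{i\in P}\mu_ix_i-\sum_{i\in Q}\pi_ix_i .$$
Then $\omega_P$ is a unit vector orthogonal to the inputs in $Q$. Its inner products with the inputs in $P$ form the positive vector $K'\mu_P$. The entries of $\pi$ are positive and of order $\delta$.

Define $-\mu_Q$, $M_Q$ and $\omega_Q$ by exchanging $P$ and $Q$. For $i\in Q$, let $p_i=\pi_i/|\mu_i|$, which lies in $(0,\frac12)$.

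If $w\cdot x_i\ge0$ for all $i\in P$, the inequality $z_+\ge p_iz$ gives $D(w)\le\omega_P\cdot w$. Otherwise $w$ is active on a proper subset of $P$, and
$$D(w)\le\big(\sqrt{1-1/|P|}+O(\delta)\big)\|w\|.$$
So $D(w)\le\|w\|$, with equality only on the ray of $\omega_P$. The same holds for $-D$ and $\omega_Q$.

By (8), the minimizers are the splittings of the network with neurons $\sqrt{M_P}(1,\omega_P)$ and $\sqrt{M_Q}(-1,\omega_Q)$. The formula for $\omega_P$ is (3) with contact slopes $p_i$, and similarly for $\omega_Q$. The inputs are independent and all $\mu_i\ne0$, so this network is regular.

**Case 2.** Let $v$ be the output vector, $M=\frac12\sum_j\|\theta_j\|^2$, and $p=x_1\cdot x_2=1/\sqrt2$. Since $z_+\ge pz$,
$$(w\cdot x_1)_+-(w\cdot x_2)_+\le\|w\|\sin2\phi,$$
with equality only on the ray of $x_1-px_2$. The same holds with the inputs exchanged. Hence $f(x_1)-f(x_2)\le2\|v\|(1+M\cos\phi)\sin\phi$. It follows that $F_0\ge\Psi(\|v\|,M)$, where
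$$\Psi(r,M)=\tfrac12\big(1-r(1+M\cos\phi)\sin\phi\big)_+^2+\tfrac\lambda2r^2+\lambda M.$$

As $\lambda\to0$, the minimizers of $\Psi$ on $[0,\infty)^2$ tend to $(\sqrt2,\,2-1/\cos\phi)$. This point minimizes $r^2/2+M$ on the set where the first term vanishes. For small $\lambda$ the minimizers are therefore interior. They satisfy $M=r^2-1/\cos\phi$ and a nontrivial polynomial equation in $r$, so there are finitely many.

At such a minimizer, $F_0=\Psi$ holds exactly when $v=re_2$ and the block is a splitting of two neurons with $\|a\|^2=\|w\|^2=M/2$. The pairs $(a,w)$ must point along $(e_2,\,x_1-px_2)$ and $(-e_2,\,x_2-px_1)$. Then $q_2=-q_1$ is a positive multiple of $e_2$, and the equations $\nabla\Psi=0$ express stationarity with both contact slopes equal to $p$. The network is regular.

In both cases the contact slopes differ from $\sigma'(0)=\frac12$, so the tensions are nonzero. ∎

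### A.4 Supplementary lemmas

**Proof of Lemma 1.** Let $p^\epsilon_{ji}=\sigma_\epsilon'(z_{ji}^\epsilon)$ and $h^\epsilon_{ji}=\epsilon R(z^\epsilon_{ji}/\epsilon)$. The map $z\mapsto p_{ji}^\epsilon z+h_{ji}^\epsilon$ is the tangent line of $\sigma_\epsilon$ at $z^\epsilon_{ji}$. Thus
$$\nabla F_\epsilon(\theta^\epsilon)=\nabla_\theta\Phi(\theta^\epsilon,p^\epsilon,h^\epsilon),\qquad h^\epsilon=O(\epsilon).\tag{9}$$
Passing to the limit gives stationarity, and also $q_i^\epsilon\to q_i$. Part 1 is the continuity of $\zeta$.

For part 2, drop the superscripts. We have
$$\langle\nabla_{\theta_j}F_\epsilon,\theta_l\rangle=\lambda\langle\theta_j,\theta_l\rangle+\sum_i\big(\nu_{li}\sigma_\epsilon(z_{ji})+\nu_{ji}\sigma_\epsilon'(z_{ji})z_{li}\big).$$
The difference in part 2 is therefore
$$\sum_i\Big[\nu_{li}\big(\sigma_\epsilon(z_{ji})-\sigma_\epsilon'(z_{li})z_{ji}\big)-\nu_{ji}\big(\sigma_\epsilon(z_{li})-\sigma_\epsilon'(z_{ji})z_{li}\big)\Big].$$
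Off the contacts, $z_{ji}$ and $z_{li}$ have nonzero limits of the same sign, and the summand is $o(\epsilon)$ by Assumption 1. At a contact, part 1 shows that the summand is $\epsilon(\nu_{li}-\nu_{ji})R(\zeta(p_{ji}))+o(\epsilon)$. Summing proves part 2.

The upper bound in part 3 follows from (1). For the lower bound, pair the Euler residual of each block at $u_i^\epsilon$ with $q_i^\epsilon$, and sum over blocks and samples. The result is
$$\epsilon\sum_{j,i}\nu_{ji}^\epsilon R(z_{ji}^\epsilon/\epsilon)=\epsilon S(\theta)+o(\epsilon).$$
Its absolute value is at most $\epsilon_{\rm ah}\sum\|q_i^\epsilon\|$, and the vectors $q_i$ are invariant under splitting.

The last assertion holds because the slopes are bounded and, on nonzero neurons, have only one possible limit. ∎

**Lemma 2 (Prescribing the contacts).** Let $\theta$ be regular, and let $\theta^\epsilon\to\theta$ have preactivations $O(\epsilon)$ at the contacts of $\theta$. Fix numbers $t_{ji}$ and an activation $\psi\in\{\sigma_0,\sigma_\epsilon\}$. There is $\tilde\theta^\epsilon=\theta^\epsilon+O(\epsilon)$ at which the network with activation $\psi$ has preactivations $\epsilon t_{ji}$ at these contacts.

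*Proof.* Treat the blocks in order. The earlier corrections and the choice of activation move the inputs of the current block by $O(\epsilon)$. The contact inputs of each neuron remain uniformly independent. So an $O(\epsilon)$ correction of its inner weight produces the prescribed values. ∎

**Lemma 3 (First-order expansion).** Let $\theta$ be regular.

1. There are points $\tilde\theta^\epsilon$ with $F_\epsilon(\tilde\theta^\epsilon)=F_0(\theta)+\epsilon S(\theta)+o(\epsilon)$.
2. If $\theta$ locally minimizes $F_0$, then $\nu_{ji}>0$ at every contact.
3. If $\theta$ locally minimizes $F_0$, $\theta^\epsilon\to\theta$ and $\nabla F_\epsilon(\theta^\epsilon)\to0$, then $F_\epsilon(\theta^\epsilon)\ge F_0(\theta)+\epsilon S(\theta)+o(\epsilon)$.

*Proof.* Let $p$ be the slopes of $\theta$. Any network $\theta'$ with activation $\psi$ has objective $\Phi(\theta',p,h)$, where $h_{ji}=\psi(z'_{ji})-p_{ji}z'_{ji}$.

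Compare two sequences that tend to $\theta$ and lie at distance $O(\epsilon)$, each with activation $\sigma_0$ or $\sigma_\epsilon$. Their arrays $h$ and $\tilde h$ tend to zero and differ by $O(\epsilon)$. For nonzero neurons, the entries off the contacts are $o(\epsilon)$. At $(\theta,p,0)$ we have $\nabla_\theta\Phi=0$ and $\partial_h\Phi=\nu$, and $\nu$ vanishes on zero neurons. By the mean value theorem, the two objectives differ by
$$\sum_{\text{contacts}}\nu_{ji}(h_{ji}-\tilde h_{ji})+o(\epsilon).$$

We apply this three times, with comparison points from Lemma 2.

For part 1, compare the ReLU network $\theta$ with the point given by $\psi=\sigma_\epsilon$ and $t_{ji}=\zeta(p_{ji})$.

For part 2, take $\psi=\sigma_0$, with $t_{ji}=1$ at one contact and $0$ at the others. The objective changes by $\epsilon\nu_{ji}(1-p_{ji})+o(\epsilon)$, which must be nonnegative.

For part 3, Lemma 1 gives $h_{ji}=\epsilon R(\zeta(p_{ji}))+o(\epsilon)$ at the contacts. Compare $\theta^\epsilon$ with the point given by $\psi=\sigma_0$ and $t=0$, whose objective is at least $F_0(\theta)$. ∎

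**Lemma 4 (Initial relaxation).** Under Assumption 2, let $\theta^0\in\mathcal C$ have no zero neuron, and let the initializations tend to $\theta^0$. Then GD reaches $F_\epsilon\le F_*+C\epsilon$ within $o(1/(\eta\epsilon))$ iterations, along a path of length $o(1)$.

*Proof.* Let $p$ be the slopes of $\theta^0$. Let $\mathcal A$ be the set of ReLU networks near $\theta^0$ that keep all its contacts. It is the zero set of the contact preactivations of the polynomial network $\Phi(\cdot,p,0)$. Their Jacobian in the inner weights is block triangular, and it has full row rank by regularity. So $\mathcal A$ is an analytic manifold.

On $\mathcal A$ we have $F_0=\Phi(\cdot,p',0)$ for every $p'$ that agrees with $p$ off the contacts. The Łojasiewicz gradient inequality for analytic functions (see Absil et al., 2005) gives $\alpha\in[\frac12,1)$ such that, near $\theta^0$,
$$(F_0-F_*)^\alpha\le C\|\operatorname{grad}_{\mathcal A}F_0\|.$$

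Put $E=F_\epsilon-F_*$. We claim that there is $C_1$ such that, in a fixed neighbourhood of $\theta^0$ and for small $\epsilon$,
$$E\ge C_1\epsilon\quad\Longrightarrow\quad E^\alpha\le C_1\|\nabla F_\epsilon\|.\tag{10}$$
Otherwise there is a sequence $\theta^\epsilon\to\theta^0$ with $\epsilon=o(E)$ and $\|\nabla F_\epsilon\|=o(E^\alpha)$. By Lemmas 1 and 2, there is a point $\tilde\theta^\epsilon=\theta^\epsilon+O(\epsilon)$ in $\mathcal A$.

Let $p'$ equal $p^\epsilon$ at the contacts and $p$ elsewhere, so that $p'-p^\epsilon=o(\epsilon)$. By (9),
$$\nabla F_\epsilon(\theta^\epsilon)=\nabla_\theta\Phi(\tilde\theta^\epsilon,p',0)+O(\epsilon).$$
The tangential component of the first term on the right is $\operatorname{grad}_{\mathcal A}F_0(\tilde\theta^\epsilon)$. Also $F_0(\tilde\theta^\epsilon)-F_*=E+O(\epsilon)$. Hence $E^\alpha\le C\|\nabla F_\epsilon\|+O(\epsilon)=o(E^\alpha)$, a contradiction.

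While (10) applies, (2) gives
$$\|\theta^{n+1}-\theta^n\|\le CE_n^{-\alpha}(E_n-E_{n+1}),\qquad E_{n+1}\le\big(1-C^{-1}\eta\epsilon^{2\alpha-1}\big)E_n.$$
By the first inequality and the concavity of $E\mapsto E^{1-\alpha}$, the path has length $O(E_0^{1-\alpha}+\eta)=o(1)$ until $E_n<C_1\epsilon$. In particular, it stays in the neighbourhood. By the second inequality, this takes slow time $O(\epsilon^{2-2\alpha}\log(1/\epsilon))=o(1)$. ∎

## B Generalization

### B.1 Global minimizers

**Proof of Theorem 3.** A limit point $\theta$ minimizes $F_0$, because $F_\epsilon\to F_0$ uniformly on bounded sets. Let $\theta'$ be any other minimizer. Along the subsequence converging to $\theta$, Lemma 3 gives
$$\min F_0+\epsilon S(\theta)+o(\epsilon)\le\min F_\epsilon\le\min F_0+\epsilon S(\theta')+o(\epsilon).$$
Thus $S(\theta)\le S(\theta')$.

On the splittings of the merged network, $S=\sum_k\kappa_k^*\sum_jc_j$. For gated $\sigma$ we have $\kappa_k^*\le0$. Moreover $\sum_jc_j\le\sqrt{m_k}$, with equality for equal copies. The remaining claims follow. ∎

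**Proof of Theorem 4.** All constants in this proof are independent of $m$.

By Lemma 3, there is $\epsilon_1$ such that, at width $m_0$,
$$\min F_{\epsilon'}\le\min F_0-\tfrac12|S(\theta^*)|\,\epsilon'\qquad\text{for }\epsilon'\le\epsilon_1.$$
Let $r=\lfloor\min\{m/m_0,\ \epsilon_1^2/\epsilon^2\}\rfloor$ and $\epsilon'=\epsilon\sqrt r$. Then $C^{-1}\Delta\le\epsilon'\le\epsilon_1$. Replace each neuron $\theta_j$ of a minimizer of $F_{\epsilon'}$ by $r$ copies $\theta_j/\sqrt r$. The norm is unchanged, and
$$r\,\frac{a_j}{\sqrt r}\,\sigma_\epsilon\Big(\frac{w_j\cdot u}{\sqrt r}\Big)=a_j\,\sigma_{\epsilon'}(w_j\cdot u).$$
This proves the lower bound in part 1.

Now let $\theta$ minimize $F_\epsilon$. Since $F_\epsilon(\theta)\le F_\epsilon(0)$, its norm and its predictions on the data are bounded. By (1), $\epsilon_{\rm ah}\le C\epsilon\sqrt m$.

Let $\varphi^0_\ell$ be the ReLU block with the same weights, so that $\varphi_\ell(tu)/t\to\varphi_\ell^0(u)$ as $t\to\infty$. As in the stability theory of Euler's equation (Cimpean and Popa, 2011), we integrate along rays:
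$$\varphi_\ell(u)-\varphi^0_\ell(u)=\int_1^\infty\frac{\varphi_\ell(tu)-\nabla\varphi_\ell(tu)\,tu}{t^2}\,dt .$$
The right side has norm at most $\epsilon_{\rm ah}$. Each ReLU block has Lipschitz constant at most $\|\theta\|^2/2$, so the outputs of the two networks differ by at most $C\epsilon_{\rm ah}$. Therefore
$$\min F_0\le F_0(\theta)\le\min F_\epsilon+C\epsilon_{\rm ah}.$$
Together with $\min F_0\le F_0(0)$, this completes parts 1 and 2.

For part 3, let $U_\epsilon(s)$ be the minimum of $F_\epsilon$ for the labels $sy_i$. It is Lipschitz on $[0,1]$, and $U_\epsilon(0)=0$. Wherever it is differentiable, every minimizing network $f_{\epsilon,s}$ satisfies
$$U_\epsilon'(s)=\frac1N\sum_i\langle sy_i-f_{\epsilon,s}(x_i),y_i\rangle.$$
The same holds for $\epsilon=0$. Hence
$$C^{-1}\Delta\le U_0(1)-U_\epsilon(1)=\int_0^1\frac1N\sum_i\langle f_{\epsilon,s}(x_i)-f_{0,s}(x_i),y_i\rangle\,ds.$$
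The integrand is at least $C^{-1}\Delta$ at some point where both functions are differentiable, which proves the claim. ∎

### B.2 Delayed generalization

**Proof of Proposition 2.** Use (8) with $\mu_i=1/\sqrt2$ on the first four samples and $\mu_5=-\frac12$. Then
$$-\tfrac12\|w\|\le D(w)\le\frac{|w^{(1)}|+|w^{(2)}|}{\sqrt2}-\Big(\frac12-\frac{\sqrt2}4\Big)w^{(3)}_+ .$$
So $|D(w)|\le\|w\|$, with equality exactly on the four rays of $(\pm1,\pm1,0)$. The networks $f_c$ make both sums in (8) vanish, so they are global minimizers. Each nonzero neuron has the single contact $(0,0,1)$, with slope $\sqrt2/4$ by (3). These networks are regular, and the four features have the same nonzero tension.

Consider the maps $(x^{(1)},x^{(2)})\mapsto(x^{(2)},x^{(1)})$ and $(x^{(1)},x^{(2)})\mapsto(-x^{(1)},-x^{(2)})$. Both permute the data and the initial neurons, so GD preserves these symmetries. The global minimizers with these symmetries are the networks $f_c$, up to the order of the neurons within each pair. Step 1 of the proof of Theorem 2 applies with $\mathcal C$ replaced by the set of global minimizers, and it yields limit paths $f_{c(t)}$.

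The symmetries also make $q_1,\dots,q_4$ equal at every iteration. The gradient of a neuron, as a function of that neuron with the $q_i$ held fixed, therefore commutes with every symmetry of the square. One such symmetry turns a neuron of the second pair into a copy of a neuron of the first pair. The computation in part 2 of Lemma 1 applies to these two neurons.

Step 2 of the proof of Theorem 2 then gives $c_2\dot c_1-c_1\dot c_2=\gamma(c_1-c_2)$ while both amplitudes are positive, where $\gamma$ is the common value of the $\gamma_k$. Since $c_1^2+c_2^2=1$, Step 3 gives (4). For softplus, $\gamma>0$ and $c_2$ vanishes in finite time. For GELU and SiLU, $\gamma<0$ and both amplitudes tend to $1/\sqrt2$. ∎
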